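# A Convex Barrier That Survives Network Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-neuron convex relaxations are incomplete for ReLU, sigmoid and tanh networks. For ReLU, the defect can be repaired by passing to an equivalent network. We show that no such repair exists for sigmoid or tanh. First, the bounds of the optimal layerwise relaxation depend only on the encoded function, so an arbitrarily large error can be shared by all encodings. Second, for every odd depth $L\ge5$ and input dimension at least three, we construct an $L$-layer network none of whose equivalents, of any width or depth, is bounded exactly by relaxing $L-3$ consecutive layers jointly. This is optimal, since $L-2$ layers always suffice. On the positive side, we give a repair for GELU, SiLU and softplus that does not use the exact bounds. Within a class containing sigmoid, tanh, SiLU and Mish, a layerwise repair exists exactly when one hidden layer can compute the identity.

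## 1 Introduction

Small input perturbations can change the prediction of a neural network (Szegedy et al., 2014). Certification excludes such changes by bounding the output over a set of inputs. Most scalable methods obtain their bounds from a convex relaxation, which is called *complete* if the bounds are always exact.

**Barriers for Networks and for Functions.** Mao et al. (2026) study $\mathcal P_r$, the relaxation that takes the exact convex hull of every $r$ consecutive layers. For each $\alpha<1$, they construct networks of some depth $L$ on which it fails with $r=\max(1,\lfloor\alpha L\rfloor)$. Their examples cover ReLU, sigmoid and tanh. For ReLU, the failure belongs to the network and not to the function: by their Theorem 5.1, clipping the output to its true range gives an equivalent network on which even $\mathcal P_1$ is exact. This positive result is restricted to ReLU, and clipping is impossible with an analytic activation.

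**This Work: How Far Network Transformations Reach.** We ask (i) for which other activations a transformation makes $\mathcal P_1$ complete, and (ii) how many layers must be relaxed jointly when it does not. The second question does not reduce to uniqueness of the encoding. Neurons without outgoing weights leave the function unchanged, yet they can push the error of $\mathcal P_3$ below any positive number. A lower bound must defeat every finite choice of such neurons.

**Key Contributions**

- For sigmoid, tanh and Mish, equivalent networks have identical $\mathcal P_1$ bounds. The error can therefore be arbitrarily large for all encodings at once (§3).
- For sigmoid and tanh networks with $L$ layers, the shortest window that is complete up to transformation has length exactly $L-2$. The lower bound allows the verifier to know the true convex hull at every layer before the last activation (§4).
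- For GELU, SiLU and softplus, a transformation makes $\mathcal P_1$ complete. Together with §3, this gives a dichotomy (§5).

Related work is discussed further in §A.

## 2 Background

### 2.1 Networks and Transformations

A network with activation $\sigma$ and $k$ hidden layers is a map
$$f=W_{k+1}\circ\sigma\circ W_k\circ\cdots\circ\sigma\circ W_1$$
with affine $W_j$. Outputs are scalar unless stated otherwise, and there are no skip connections. The network is *shallow* if $k=1$. As in Mao et al. (2026), affine and activation layers are counted separately, so there are $L=2k+1$ layers. The variables are $v^{(0)}=h_0=x$, then $v^{(2j-1)}=z_j=W_j(h_{j-1})$ and $v^{(2j)}=h_j=\sigma(z_j)$, and finally the output $v^{(L)}$.

The input set $X$ is a compact convex polytope of dimension $d\ge1$. After parametrizing its affine hull, we assume $X\subset\mathbb R^d$. An *encoding* of $f$ is any network with the same activation that equals $f$ on $X$. The bounds returned by a relaxation $\mathcal P$ are $\ell(f,\mathcal P,X)$ and $u(f,\mathcal P,X)$. We call $\mathcal P$ *complete up to transformation* if, for all $f$ and $X$, both bounds are exact on some encoding of $f$.

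### 2.2 Layerwise and Cross-Layer Relaxations

A *window* of length $r$ is a tuple $(v^{(i)},\dots,v^{(i+r)})$. Its *hull over $S$* is the convex hull of the tuples obtained by evaluating the layers exactly from points $v^{(i)}\in S$.

The relaxation $\mathcal P_r$ visits the windows of length $r$ in order. It restricts each to its hull over the projection onto $v^{(i)}$ of the constraints imposed so far, beginning with $x\in X$. In particular, $\mathcal P_1$ returns the interval $W_{k+1}(R_k)$, where
$$R_0=X,\qquad R_j=\operatorname{conv}\sigma(W_j(R_{j-1})).\tag{1}$$

Our cross-layer lower bound holds against a stronger verifier. For $L\ge5$, let $\mathcal P^*$ restrict *every* window of length at most $L-3$ that starts at some $i\le L-2$ to its hull over $\operatorname{conv}v^{(i)}(X)$.

This verifier is at least as precise as each $\mathcal P_r$ with $r\le L-3$. Indeed, the sets used by $\mathcal P_r$ are convex and contain the true values. A window starting at $L-1$ adds only the last affine equation, which $\mathcal P^*$ already imposes.

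### 2.3 Activation Functions

We say that $\sigma$ *carries the identity* if some shallow network equals $t\mapsto t$ on $\mathbb R$. GELU, SiLU and softplus do, since they satisfy $\sigma(t)-\sigma(-t)=t$. Sigmoid and tanh do not, since they are bounded. Neither does Mish, $t\tanh\log(1+e^t)$ (§C.3).

Let $\mathcal E$ be the class of non-polynomial functions
$$\sigma(t)=A(e^t)+tB(e^t),$$
where $A,B$ are real rational functions without poles in $(0,\infty)$. It contains sigmoid, tanh, SiLU and Mish. Networks with these activations are analytic, so equality on $X$ implies equality on $\mathbb R^d$.

## 3 Layerwise Incompleteness for Every Encoding

Relaxed bounds usually depend on the encoding. With softplus, one can compute $\sigma(x)$ in the first hidden layer and copy it through the second, or copy $x$ first and then apply $\sigma$. The difference encodes zero, but $\mathcal P_1$ lets it take the value of a Jensen gap $\mathbb E\sigma(x)-\sigma(\mathbb Ex)$. We show that, within $\mathcal E$, all dependence on the encoding disappears when copying is impossible.

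Let $V_0$ be the space of affine functions on $\mathbb R^d$, and let
$$V_{j+1}=\operatorname{span}\big(\{1\}\cup\{\sigma\circ v:v\in V_j\}\big).$$
Thus $V_j$ consists of the functions computed with $j$ hidden layers. A *state* is a linear functional $\varphi$ with $\varphi(1)=1$, such as the evaluation $\delta_x$ at $x$. States act on vectors of functions entrywise.

**Lemma 3.1.** Suppose $\sigma\in\mathcal E$ does not carry the identity.

(a) If $\lambda_0+\dots+\lambda_k$ is constant and $\lambda_j\in V_j$ for all $j$, then every $\lambda_j$ is constant.

(b) For each state $\varphi$ on $V_j$, there is a unique state $\varphi^+$ on $V_{j+1}$ with $\varphi^+(\sigma\circ v)=\sigma(\varphi(v))$ for all $v\in V_j$.

For tanh, the lemma is essentially a form of the identifiability theorem of Vlačić and Bölcskei (2021). We prove it in §C.1 by a transcendence argument that is needed again in §4. It allows recursion (1) to be run without choosing a network.

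**Theorem 3.2.** Suppose $\sigma\in\mathcal E$ does not carry the identity. Then all encodings of a function have the same $\mathcal P_1$ bounds. Moreover, for every $X$ and $T>0$, there is a network $f$ with two hidden layers and $|f|\le1$ on $X$ such that every encoding $g$ satisfies
$$\ell(g,\mathcal P_1,X)\le-T,\qquad u(g,\mathcal P_1,X)\ge T.$$

The proof is in §C.2.

## 4 Cross-Layer Incompleteness for Every Encoding

In this section, $\sigma$ is tanh or the logistic sigmoid. They differ by invertible affine changes of the variables, which preserve all our relaxations, so the proofs use tanh.

We first record how much transformations can achieve once a window contains two activation layers.

**Proposition 4.1.** For all $f$, $X$ and $\varepsilon>0$, some encoding of $f$ has $\mathcal P_3$ bounds within $\varepsilon$ of the exact ones. If $f$ has finitely many minimizers and maximizers on $X$, some encoding has exact $\mathcal P_3$ bounds. An encoding with exact $\mathcal P_3$ bounds always exists when $d=1$.

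The proof is in §D.5. A counterexample must therefore attain an extremum at infinitely many points. Ours is built from a shallow network with a curved valley of local minima.

**Lemma 4.2.** Let
$$Y=\Big\{y\in\mathbb R^3:(\tanh y_1,\tanh y_2,\tanh y_3)=\big(\tfrac\tau2,\tfrac1{2\tau},\tau\big),\ \tfrac12<\tau<1\Big\}.$$
No arc of $Y$ lies in a plane. There are a shallow network $\Phi:\mathbb R^3\to\mathbb R$ with nine neurons and a connected open set $\Omega$ such that:

1. $\Phi=0$ on $Y$ and $\Phi\ge0$ on $\Omega$;
2. $\Omega$ contains a point $y^\circ\in Y$;
3. $\Phi$ is negative at the midpoint of two points $y^+,y^-\in\Omega$.

The network is given explicitly in §D.1. Composing it with a map from $X$ into $\Omega$ yields our main result.

**Theorem 4.3.** Let $d\ge3$ and let $L\ge5$ be odd. For every $d$-dimensional polytope $X$, there is an $L$-layer network $f$ such that every encoding $g$ has exactly $L$ layers and satisfies
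$$\ell(g,\mathcal P_r,X)\le\ell(g,\mathcal P^*,X)<\min f(X)\qquad\text{for all }r\le L-3.$$
Conversely, $\mathcal P_{L-2}$ is exact on every $L$-layer network.

In particular, $\mathcal P_r$ is not complete up to transformation for any constant $r$, or for $r=\max(1,\lfloor\alpha L\rfloor)$ with $\alpha<1$.

The proof occupies §D.2–D.4. The preimage of the valley contains a manifold $Z$ of minimizers. Because the valley is curved, every linear relation among neurons that holds on $Z$ comes from a shallow function of the three inputs of $\Phi$. This remains true whichever neurons are added. As a result, the inconsistencies of a false trajectory can be cancelled by mixing it with true trajectories from $Z$. Those trajectories attain the minimum, so the mixture stays below it.

## 5 Making Layerwise Verifiers Complete Beyond ReLU

When values can be copied, the Jensen gap from §3 becomes useful. It vanishes on true trajectories, and a multiple of it dominates the relaxation error.

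**Theorem 5.1.** Let $\sigma\in C^2(\mathbb R)$ be non-polynomial and carry the identity. Let $f$ have $k$ hidden layers.

(a) For either bound, there is an encoding with $k$ hidden layers and $O(dk)$ additional neurons on which $\mathcal P_1$ computes that bound exactly.

(b) There is an encoding with at most $k+1$ hidden layers on which both $\mathcal P_1$ bounds are exact.

The construction in §E uses derivative bounds, coarse enclosures and, for (b), two distinct values of $f$. It does not need the extrema. Combining it with Theorem 3.2 gives the dichotomy.

**Corollary 5.2.** For $\sigma\in\mathcal E$, the relaxation $\mathcal P_1$ is complete up to transformation if and only if $\sigma$ carries the identity. This holds for SiLU and fails for Mish, sigmoid and tanh.

## 6 Discussion

**Result Contexts.** The negative results concern exact equivalence. Any network can be approximated by a shallow one, on which $\mathcal P_1$ is exact. The gap in Theorem 4.3 depends on the encoding, and Proposition 4.1 shows that this is unavoidable for $L\ge7$. For these depths, the theorem is false when $d=1$; we leave $d=2$ open. We make no claim about the cost of evaluating $\mathcal P_1$.

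**Implications.** SiLU and Mish have very similar graphs but lie on opposite sides of the dichotomy. Exact certifiability thus depends on the algebraic identities of an activation. It also depends on the architecture. The proof of Theorem 5.1 uses the identity only to copy values, so allowing linear neurons removes the barrier for sigmoid and tanh.

## 7 Conclusion

For sigmoid and tanh, the convex barrier is a property of functions. In the worst case, no transformation yields exact bounds until a single window contains every activation layer. For GELU, SiLU and softplus, a transformation already makes the layerwise relaxation exact.

## References

- C. Adjiman, S. Dallwig, C. Floudas, A. Neumaier. A global optimization method, αBB, for general twice-differentiable constrained NLPs, I. *Comput. Chem. Eng.*, 1998.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. *ICLR*, 2020.
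- M. Baader, M. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. *ICLR*, 2024.
- L. Berrada et al. Make sure you're unsure: A framework for verifying probabilistic specifications. *NeurIPS*, 2021.
- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
- Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. *ICLR*, 2026. arXiv:2410.06816.
- M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
- M. Müller, G. Makarchuk, G. Singh, M. Püschel, M. Vechev. PRIMA: General and precise neural network certification via scalable convex hull approximations. *POPL*, 2022.
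- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.
- I. Shmuel, G. Katz. Neural network verification using partial multi-neuron relaxation. arXiv:2605.30155, 2026.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
- Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. *POPL*, 2022.

## A Related Work

**Convex Barriers.** Salman et al. (2019) identified the single-neuron barrier, which practical multi-neuron methods address (Müller et al., 2022; Shmuel and Katz, 2026). The closest work is Mao et al. (2026). From their treatment of smooth activations we borrow two ideas: detecting a spurious point by universal approximation, and preserving a midpoint through many layers. Their lower bounds concern one chosen network.

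**Expressivity under Relaxations.** Impossibility results over all ReLU encodings are known for intervals (Mirman et al., 2021) and single-neuron relaxations (Baader et al., 2024). They ask one network to be exact on all input boxes. Our results concern multi-neuron relaxations and let the encoding depend on the input set. Approximate certifiability holds even for intervals (Baader et al., 2020; Wang et al., 2022). For ReLU, two hidden layers represent every network (Brunck et al., 2026), so $\mathcal P_3$ is exact on some encoding for all input sets. Theorem 4.3 shows the opposite behavior for tanh.

**Identifiability and Certificates.** Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021) determine when tanh networks agree everywhere. Theorem 4.3 requires the relations that hold on a submanifold of codimension two. The certificates in §D.5 follow the idea of functional Lagrange multipliers (Berrada et al., 2021). Convexifying with a strongly convex term, as in §E, is the idea behind αBB (Adjiman et al., 1998).

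## B Tools

Let $Z\subseteq\mathbb R^d$ be a connected real-analytic submanifold. Analytic functions are *independent on $Z$* if no nontrivial rational linear combination of them is constant on $Z$. Fields of functions on $Z$ are taken inside the fraction field of its complex-valued real-analytic functions. We use four published results.

**Ax's theorem** (Ax, 1971, Theorem 3). If $b_1,\dots,b_n$ are independent on $Z$, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(b_1,\dots,b_n,e^{b_1},\dots,e^{b_n})\ge n+\operatorname{rank}Db,$$
where the rank is the generic rank of the Jacobian on $Z$.

**Density** (Pinkus, 1999, Theorems 3.1 and 4.1). If $\sigma\in C^m(\mathbb R)$ is non-polynomial, shallow networks approximate every $C^m$ function in the $C^m$ norm on compact sets.

**Sussmann's lemma** (Sussmann, 1992). If $a_1,\dots,a_n$ are nonconstant affine functions, no two equal up to sign, then $1,\tanh a_1,\dots,\tanh a_n$ are linearly independent.

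**Łojasiewicz's inequality** (Bierstone and Milman, 1988, §6). If an analytic function $H$ is nonnegative on $X$ with zero set $M\ne\emptyset$ there, then $H\ge c\operatorname{dist}(\cdot,M)^{2N}$ on $X$ for some $c>0$ and integer $N\ge1$.

Ax's theorem applies to networks as follows.

**Lemma B.1.** Let $\sigma\in\mathcal E$, and let $b_1,\dots,b_n\in\sum_jV_j$ be independent on $Z$. Then, on $Z$,
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_d,e^{b_1},\dots,e^{b_n})\ge n+\dim Z.$$

*Proof.* Write each $b_i$ as a sum of networks. Let $S$ consist of the coordinates, the $b_i$, and all preactivations of these networks. By induction over the layers, $S$ lies in the field generated by $x$ and $\{e^s:s\in S\}$.

Extend the $b_i$ to a maximal subset $S_0\subseteq S$ that is independent on $Z$. On $Z$, every $s\in S$ is a rational combination of $S_0$ plus a constant. Hence $s$ and $e^s$ are algebraic over $\mathbb C(x,e^{S_0})$. Since $S$ contains the coordinates, the Jacobian of $S_0$ has rank $\dim Z$.

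By Ax's theorem, $\mathbb C(x,e^{S_0})$ has transcendence degree at least $|S_0|+\dim Z$. Removing $|S_0|-n$ generators lowers it by at most that number. ∎

## C Deferred Proofs in §3

### C.1 Proof of Lemma 3.1

Statement (a) is trivial for $k=0$. Assume it for $k=j$, and consider a relation
$$\sum_ic_i\,\sigma\circ v_i=w,\qquad v_i\in V_j,\quad w\in V_0+\dots+V_j.\tag{2}$$
Choose $b_1,\dots,b_n\in V_j$, independent on $\mathbb R^d$, such that $v_i=\beta_i+m_i\cdot b$ with $\beta_i\in\mathbb R$ and $m_i\in\mathbb Z^n$.

Let $F$ be the field generated by $x$ and the exponentials of $V_0+\dots+V_{j-1}$. It contains $w$ and all $v_i$. By the induction hypothesis, $b$ remains independent when joined with any independent family from $V_0+\dots+V_{j-1}$. Lemma B.1 with $Z=\mathbb R^d$ therefore shows that $e^{b_1},\dots,e^{b_n}$ are algebraically independent over $F$.

We may thus replace these exponentials in (2) by free variables. For every $y\in(0,\infty)^n$, we get an identity between functions of $x$:
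$$\sum_ic_i\big[A(e^{\beta_i}y^{m_i})+B(e^{\beta_i}y^{m_i})\,v_i\big]=w.$$
In particular, $w\in V_j$. Apply a state $\varphi$ on $V_j$ and choose $y=e^{\varphi(b)}$. This gives
$$\sum_ic_i\,\sigma(\varphi(v_i))=\varphi(w).\tag{3}$$

For constant $w$, equation (3) says that $\varphi^+$ respects every linear relation among the generators of $V_{j+1}$. This proves (b) at level $j$.

If $w(x)\ne w(x')$, apply (3) to $(1-t)\delta_x+t\delta_{x'}$ for $t\in\mathbb R$. Then a shallow network equals a nonconstant affine function of $t$, contrary to the assumption on $\sigma$. So $w$ is constant in every relation (2), which proves (a) for $k=j+1$. ∎

### C.2 Proof of Theorem 3.2

Define sets of states by $K_0=\{\delta_x:x\in X\}$ and $K_{j+1}=\operatorname{conv}\{\varphi^+:\varphi\in K_j\}$. In any network,
$$\varphi^+(h_{j+1})=\sigma(W_{j+1}(\varphi(h_j))).$$
Induction in (1) gives $R_j=\{\varphi(h_j):\varphi\in K_j\}$. The output interval is therefore $\{\varphi(f):\varphi\in K_k\}$.

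If $f$ is constant, this interval is that constant for every $k$. Otherwise, Lemma 3.1(a) shows that $f$ determines $k$. In both cases the interval depends only on the function.

For the second claim, choose an affine $\xi$ with $\xi(X)=[-1,1]$. Choose a shallow $F:\mathbb R^d\to\mathbb R^2$ within distance $0.1$ of $(\xi,\xi^2)$ on $X$. Then $\operatorname{conv}F(X)$ contains points within $0.1$ of $(0,1)$ and of $(0,\frac12)$. These points are distinct and lie outside $F(X)$.

Take a continuous function that vanishes on $F(X)$ and equals $T+1$ and $-T-1$ at the two points. Approximate it within $1$ on $\operatorname{conv}F(X)$ by a shallow $G$. Then $f=G\circ F$ satisfies $|f|\le1$ on $X$. By (1), its relaxed interval contains $[-T,T]$, and the first claim transfers this to all encodings. ∎

### C.3 Mish Does Not Carry the Identity

Mish is meromorphic, with simple poles at $\beta\pm3\pi i/4+2\pi i\mathbb Z$, where $\beta=\log\sqrt2$. Its residue at $\beta+3\pi i/4$ is $\rho=(\beta+3\pi i/4)/(1+i)$, which is neither real nor purely imaginary.

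Suppose a nonconstant affine function equals a constant plus a real combination of distinct nonconstant neurons, all with nonzero coefficients. After an affine change of $t$, one neuron is $\sigma(\beta+t)$ and all slopes have modulus at most $1$. The only other neuron that can have a pole at $3\pi i/4$ is $\sigma(\beta-t)$, with residue $-\bar\rho$. Since $\rho$ and $\bar\rho$ are linearly independent over $\mathbb R$, the pole cannot cancel. ∎

## D Deferred Proofs in §4

### D.1 Proof of Lemma 4.2

Along $Y$, the derivatives $dy_i/d\tau$ are rational functions with poles at $\pm2$, $\pm\frac12$ and $\pm1$, respectively. They are linearly independent, so no arc is planar.

**The network.** For $a\neq0$, put $w(a)=\coth a-\tanh a$ and
$$G_\kappa(a,b)=\coth a+\frac1{\kappa^2}\Big[\tanh a-\frac{(1+\kappa)^2}2\tanh(a+b)-\frac{(1-\kappa)^2}2\tanh(a-b)\Big].$$
With $\zeta=\tanh a\tanh b$, the addition formula gives
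$$\frac{\tanh(a+b)+\tanh(a-b)}2=\tanh a-\frac{w(a)\zeta^2}{1-\zeta^2},\qquad\frac{\tanh(a+b)-\tanh(a-b)}2=\frac{w(a)\zeta}{1-\zeta^2}.$$
Substituting, we obtain
$$G_\kappa(a,b)=w(a)\,\frac{(\zeta/\kappa-1)^2}{1-\zeta^2}.\tag{4}$$
Define
$$\Phi(y)=G_{1/2}(y_3,y_2)-2G_{4/5}(2y_3,y_1+y_2)+\tfrac7{20}\big[G_{1/4}(y_2,y_1)-G_{1/2}(y_2,y_3)\big].$$
The two terms $\coth y_2$ cancel, and $\coth y_3-2\coth2y_3=-\tanh y_3$. Thus $\Phi$ extends to a shallow tanh network on $\mathbb R^3$ with the nine preactivations
$$y_2,\quad y_3,\quad2y_3,\quad y_2\pm y_1,\quad y_3\pm y_2,\quad2y_3\pm(y_1+y_2).$$

**The valley.** Near $Y$, use coordinates $y=y(\tau,\alpha,\beta)$ defined by
$$\tanh y_1=\tfrac\tau2e^{\alpha-\beta},\qquad\tanh y_2=\tfrac1{2\tau}e^\beta,\qquad\tanh y_3=\tau.$$
Then $\tanh y_1\tanh y_2=e^\alpha/4$ and $\tanh y_2\tanh y_3=e^\beta/2$. Moreover,
$$\tanh(2y_3)\tanh(y_1+y_2)=\frac{\tau^2e^{\alpha-\beta}+e^\beta}{(1+\tau^2)(1+e^\alpha/4)}=\tfrac45(1+\gamma)+O(\alpha^2+\beta^2),$$
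where $\theta=\frac{1-\tau^2}{1+\tau^2}$ and $\gamma=(\frac3{10}-\frac\theta2)\alpha+\theta\beta$.

On $Y$, we have $w(y_2)=w_2:=2\tau-\frac1{2\tau}$, $w(y_3)=w_3:=\frac1\tau-\tau$, and $2w(2y_3)=\theta w_3$. By (4), locally uniformly in $\tau$,
$$\Phi=Q_\tau(\alpha,\beta)+O\big((|\alpha|+|\beta|)^3\big),$$
$$Q_\tau=w_3\big[\tfrac43\beta^2-\tfrac{25}9\theta\gamma^2\big]+\tfrac7{20}w_2\big[\tfrac{16}{15}\alpha^2-\tfrac43\beta^2\big].$$
In particular, $\Phi=0$ on $Y$. At $\tau=\frac34$,
$$Q_{3/4}=\tfrac7{12}\Big[\tfrac8{15}\alpha^2+\tfrac23\beta^2-\tfrac79\big(\tfrac{4\alpha+7\beta}{25}\big)^2\Big].$$
This is positive definite, because $(4\alpha+7\beta)^2\le65(\alpha^2+\beta^2)$. Hence $\Phi\ge0$ near $y^\circ=y(\frac34,0,0)$. Let $\Omega$ be the connected component of the interior of $\{\Phi\ge0\}$ that contains $y^\circ$.

**The negative midpoint.** For $\frac34\le\tau<1$, we have $w_2\ge\frac56$, $0<w_3\le\frac7{12}$ and $0<\theta\le\frac7{25}$. Consequently,
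$$Q_\tau(1,0)\ge\tfrac{14}{45}-\tfrac{49}{1200}>0.$$
On the other hand, $Q_\tau(0,1)\to-\frac7{10}$ as $\tau\to1$. Fix $\tau_1\in(\frac34,1)$ with $Q_{\tau_1}(0,1)<0$. Then fix $c>0$ with $Q_{\tau_1}(\pm1,s)>0$ for $0\le s\le c$.

For small $\varepsilon>0$, follow $y(\tau,\pm\varepsilon,0)$ from $\tau=\frac34$ to $\tau_1$, and then $y(\tau_1,\pm\varepsilon,s\varepsilon)$ from $s=0$ to $c$. Both paths start in $\Omega$, and $\Phi>0$ along them. Their endpoints $y^\pm$ therefore lie in $\Omega$. The midpoint of $y^\pm$ is $y(\tau_1,0,c\varepsilon)+O(\varepsilon^2)$, where $\Phi$ equals
$$c^2\varepsilon^2Q_{\tau_1}(0,1)+O(\varepsilon^3)<0.\qquad∎$$

### D.2 The Network for Theorem 4.3

Write $L=2k+1$ with $k\ge2$. Fix interior points $x^+,x^-,x^\circ$ of $X$ with distinct first coordinates. Consider the following conditions on a map $U:X\to\mathbb R^3$:

1. $U(X)\subset\Omega$;
2. $U$ takes the value $y^\circ$ at some interior point where $DU$ has rank three;
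3. $\Phi\big(\frac12(U(x^+)+U(x^-))\big)<0$.

All three are open in the $C^1$ norm, the second by the inverse function theorem.

Choose a smooth path $\Gamma:\mathbb R\to\Omega$ with $\Gamma(x_1^\pm)=y^\pm$ and $\Gamma(x_1^\circ)=y^\circ$. Let $\pi$ be the projection onto the first three coordinates. For small $\varepsilon>0$, the map $\Gamma(x_1)+\varepsilon\pi(x-x^\circ)$ satisfies the conditions. By density, so does some shallow network $U$.

Let $y^*=\frac12(U(x^+)+U(x^-))$, so that $\Phi(y^*)<0$. With tanh acting entrywise, define
$$J(y)=y^*+\eta^{-1}\tanh(\eta(y-y^*)),\qquad p=J^{k-2}\circ U,\qquad f=\Phi\circ p.$$
As $\eta\to0$, the map $J$ tends to the identity in $C^1$ on compact sets. Fix $\eta>0$ small enough that $p$ satisfies conditions 1 and 2.

Then $p_1,p_2,p_3\in V_{k-1}$, the function $f\in V_k$ is nonconstant, and $\min f(X)=0$. By condition 2, there is a connected analytic submanifold $Z\subset X$ of dimension $d-2$ whose image $p(Z)$ is an open arc $Y_0$ of $Y$. We have $f=0$ on $Z$.

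### D.3 Linear Relations on the Minimizers

**Lemma D.1.** If $\lambda\in V_0+\dots+V_k$ vanishes on $Z$, then $\lambda=\Lambda\circ p$ on $\mathbb R^d$ for a shallow network $\Lambda$. If also $\lambda\in V_0+\dots+V_{k-1}$, then $\lambda=0$.

*Proof.* **Step 1: algebraic independence on $Z$.** Since $Y_0$ is not planar, $p_1,p_2,p_3$ are independent on $Z$. Put $\tau=\tanh p_3$. By the definition of $Y$, every $e^{p_i}$ is algebraic over $\mathbb C(\tau)$ on $Z$.

Suppose $p_1,p_2,p_3,b_1,\dots,b_n\in\sum_jV_j$ are independent on $Z$. Lemma B.1 shows that $\mathbb C(x,e^p,e^b)$ has transcendence degree at least $(n+3)+(d-2)=n+d+1$. This field is algebraic over $\mathbb C(x,\tau,e^b)$, which has exactly that many generators. Hence
$$x_1,\dots,x_d,\ \tau,\ e^{b_1},\dots,e^{b_n}\quad\text{are algebraically independent on }Z.\tag{5}$$

**Step 2: the early layers.** We prove the following by induction on $i=0,\dots,k-1$: whenever $\lambda_0+\dots+\lambda_k$ is constant on $Z$, with $\lambda_l\in V_l$, the function $\lambda_i$ is constant on $\mathbb R^d$.

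Each $\lambda_l$ with $l\ge1$ is a rational function of finitely many $e^s$ with $s\in V_{l-1}$. Collect these $s$ for all $l\notin\{0,i\}$, and add $p_1,p_2,p_3$. Choose a maximal subset $S_0$ that is independent on $Z$ and contains $p_1,p_2,p_3$. Let $F$ be the field on $Z$ generated by $\tau$ and the exponentials of the remaining members of $S_0$. Every $\lambda_l$ with $l\notin\{0,i\}$ is algebraic over $F$.

If $i=0$, it follows that $\lambda_0$ is algebraic over $F$. By (5), the coordinates are algebraically independent over $F$. So the affine function $\lambda_0$ is constant.

If $i\ge1$, it follows that $\lambda_i$ is algebraic over $F(x)$. Write $\lambda_i=R(e^{b_1},\dots,e^{b_n})$, where $R$ is rational and $b_1,\dots,b_n\in V_{i-1}$ are independent on $\mathbb R^d$.

We claim that $S_0$ and $b$ together are independent on $Z$. Each member of $S_0$ was drawn from a space with index different from $i-1$. So if a rational combination is constant on $Z$, the induction hypothesis makes its $b$-part constant on $\mathbb R^d$. That part is then trivial, and so is the $S_0$-part.

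By (5), the functions $e^{b_1},\dots,e^{b_n}$ are algebraically independent over $F(x)$. Thus $R$ is constant, which completes the induction. The second assertion of the lemma follows, and for the first we may assume $\lambda\in V_k$.

**Step 3: the last layer.** Choose $b_1,\dots,b_n\in V_{k-1}$ such that $p,b$ are independent on $\mathbb R^d$ and $\lambda=\widetilde\Lambda(p,b)$, where
$$\widetilde\Lambda(y,w)=c_0+\sum_ic_i\tanh(\beta_i+a_i\cdot y+m_i\cdot w),\qquad a_i\in\mathbb Q^3,\quad m_i\in\mathbb Z^n.$$
Merge terms so that the triples $(\beta_i,a_i,m_i)$ are distinct up to sign. By Step 2 with $i=k-1$, the family $p,b$ is also independent on $Z$.

After clearing denominators, $\widetilde\Lambda(p,w)$ is a Laurent polynomial in $e^w$. On $Z$, its coefficients are algebraic over $\mathbb C(\tau)$, and it vanishes at $w=b$. By (5), all coefficients vanish on $Z$. Hence $\widetilde\Lambda=0$ on $Y_0\times\mathbb R^n$.

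A nonzero affine function has only isolated zeros on the non-planar analytic arc $Y_0$. We can therefore choose $y\in Y_0$ at which the functions $w\mapsto\beta_i+a_i\cdot y+m_i\cdot w$ remain distinct up to sign. Sussmann's lemma gives $c_i=0$ whenever $m_i\ne0$. Thus $\widetilde\Lambda$ does not depend on $w$. ∎

### D.4 Proof of Theorem 4.3

Let $g$ be any encoding of $f$. Since $f$ is nonconstant, Lemma 3.1(a) shows that $g$ has $k$ hidden layers. Regard the variables $v=(v^{(0)},\dots,v^{(L)})$ of $g$ as functions of $x$.

Let $E$ be the span of $1$ and all entries of $v$. Let $E'$ be the span of $1$ and the entries of $v^{(0)},\dots,v^{(L-2)}$. Both spaces are finite-dimensional, and $E'\subseteq V_0+\dots+V_{k-1}$.

**False trajectories.** For $1\le j\le k-1$, define a state $\varphi_j$ on $V_0+\dots+V_k$ as follows. On $V_0,\dots,V_j$, it equals $\frac12(\delta_{x^+}+\delta_{x^-})$. On the later spaces, it is obtained by iterating $\varphi\mapsto\varphi^+$. Lemma 3.1 shows that this is well defined.

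The assignment $\varphi_j(v)$ gives $h_j$ and $z_{j+1}$ the midpoints of two true values, and evaluates all layers after $h_j$ exactly. It therefore satisfies every window of $\mathcal P^*$ that starts at $2j$ or $2j+1$.

The map $J$ commutes with reflection through $y^*$, so $\varphi_j(J^{j-1}\circ U)=y^*$. Since $J(y^*)=y^*$, it follows that $\varphi_j(p)=y^*$. Consequently,
$$\varphi_j(\Lambda\circ p)=\Lambda(y^*)\qquad\text{for every shallow }\Lambda\text{ and every }j.\tag{6}$$

**Cancelling the inconsistencies.** Consider a functional on a finite-dimensional function space that annihilates every member vanishing on $Z$. By linear duality, it is a finite linear combination of evaluations at points of $Z$.

By Lemma D.1 and (6), this applies to $\varphi_1-\varphi_j$ on $E$. By the second assertion of Lemma D.1, it also applies to $\varphi_1$ on $E'$. So there are finitely supported signed measures $\nu_0,\dots,\nu_{k-1}$ on $Z$ with
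$$\varphi_1=\nu_0\ \text{ on }E',\qquad\varphi_1=\varphi_j+\nu_j\ \text{ on }E\quad(1\le j\le k-1).$$
Choose a finitely supported measure $\mu\ge0$ on $Z$ with $\mu+\nu_j\ge0$ for all $j\ge0$. Define
$$\psi=\frac{\varphi_1+\mu}{1+\mu(Z)}.$$

On $E'$, the state $\psi$ is a convex combination of true evaluations. Windows starting at $0$ or $1$ end by index $L-2$, so $\psi(v)$ satisfies them.

For each $j\ge1$, the state $\psi$ is, on $E$, a convex combination of $\varphi_j$ and true evaluations. So $\psi(v)$ also satisfies the windows starting at $2j$ or $2j+1$. This covers all starting indices up to $2k-1=L-2$.

Thus $\psi(v)$ is feasible for $\mathcal P^*$. Since $f=0$ on $Z$,
$$\ell(g,\mathcal P^*,X)\le\psi(f)=\frac{\Phi(y^*)}{1+\mu(Z)}<0=\min f(X).$$

**The converse.** The relaxation $\mathcal P_{L-2}$ restricts the window $(z_1,\dots,h_k)$ to its hull over $W_1(X)$. This forces $h_k\in\operatorname{conv}h_k(X)$. The last affine equation then gives exact bounds. ∎

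### D.5 Proof of Proposition 4.1

The case $k\le1$ is immediate. For $k\ge2$, we treat the lower bound; a second family of added neurons handles the upper bound.

Put $m=\min f(X)$ and $F_j=\sigma\circ W_j$. Let $B_0=X$, and let $B_j=[-1,1]^{n_j}$, where $n_j$ is the width of hidden layer $j$. Starting from $\Lambda_{k-1}=W_{k+1}\circ F_k-m$, we will choose shallow networks with
$$\Lambda_{j-1}\le\Lambda_j\circ F_j\quad\text{on }B_{j-1},\qquad j=k-1,\dots,1.\tag{7}$$

For $j<k$, add the neurons of $\Lambda_{j-1}$ to hidden layer $j$, without outgoing weights. For $j\le k$, let $\lambda_j$ be the affine function of layer $j$ that reads off $\Lambda_{j-1}(h_{j-1})$. Then $\lambda_k$ is the output minus $m$.

The window $(z_j,h_j,z_{j+1},h_{j+1})$ starts from values of $z_j$ computed from points of $B_{j-1}$. By (7), its hull implies $\lambda_j\le\lambda_{j+1}$. The first window implies $\lambda_1\ge\min_X\Lambda_0$. So the $\mathcal P_3$ lower bound is at least $m+\min_X\Lambda_0$.

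**Approximate bounds.** Choose $\Lambda_{j-1}$ within $\varepsilon/(2k)$ of $\Lambda_j\circ F_j-\varepsilon/(2k)$ on $B_{j-1}$. Then (7) holds, and $\Lambda_0\ge-\varepsilon$ on $X$.

**Exact bounds.** Suppose the set $M$ of minimizers is finite. We maintain that $\Lambda_j\circ h_j$ is nonnegative on $X$ with zero set $M$. This holds for $j=k-1$.

Given $\Lambda_j$, put $H=\Lambda_j\circ F_j$. Łojasiewicz's inequality gives $H\circ h_{j-1}\ge c\operatorname{dist}(\cdot,M)^{2N}$ on $X$. Let
$$P=h_{j-1}(M),\qquad D(s)=\prod_{a\in P}\|s-a\|_2^{2N}.$$
Since $h_{j-1}$ is Lipschitz, $D\circ h_{j-1}\le C\operatorname{dist}(\cdot,M)^{2N}$ on $X$ for some $C$. Fix $\eta>0$ with $2\eta C<c$.

Shallow networks form a dense linear space, so they realize all jets of order below $2N$ on the finite set $P$. Correcting approximations by a fixed right inverse of the jet map, we can approximate $H-\eta D$ in $C^{2N}(B_{j-1})$ while matching these jets.

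The function $D$ dominates a positive multiple of $\operatorname{dist}(\cdot,P)^{2N}$. Taylor's theorem thus gives a shallow $\Lambda_{j-1}$ with
$$H-2\eta D\le\Lambda_{j-1}\le H\quad\text{on }B_{j-1}.$$
This proves (7) and preserves the invariant. Hence $\min_X\Lambda_0=0$.

If $d=1$, the analytic function $f$ is either constant or has finitely many extrema on $X$. In the first case, use a constant network. ∎

## E Deferred Proofs in §5

We prove Theorem 5.1. For $k\le1$, the relaxation is already exact, so let $k\ge2$. Write $f(X)=[m,M]$.

**The added neurons.** Choose $t_0$ with $\sigma''(t_0)\ne0$. For small $\varepsilon>0$ and suitable $c_0$, the shallow network
$$q(x)=c_0\sum_{i=1}^d\sigma(t_0+\varepsilon x_i)$$
satisfies $\nabla^2q\succeq I$ on $X$. Alongside the layers of $f$:

- copy $x$ through hidden layers $1,\dots,k-1$;
- compute $s=q(x)$ in layer $1$ and copy it through layer $k$;
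- compute $s'=q(\bar x)$ in layer $k$ from the copied input $\bar x$.

This takes $O(dk)$ neurons. Each of these values is an affine function of its hidden layer.

**An invariant.** Let $h_j(\cdot)$ be the original hidden-layer map. For $C>0$, define
$$D_j(C)=\{(\bar x,s,h):\bar x\in X,\ \|h-h_j(\bar x)\|_\infty\le C(s-q(\bar x))\}.$$
These sets increase with $C$. They are convex for large $C$, since the functions $Cq\pm h_{j,i}$ are then convex on $X$.

We claim that, for each $j<k$, the values $(\bar x,s,h)$ allowed by $\mathcal P_1$ at layer $j$ lie in some $D_j(C_j)$. For $j=1$, the true values do, and convexity handles their hull. Exact evaluation of the next layer preserves $\bar x$ and $s$. It multiplies the error in $h$ by at most a Lipschitz constant, since the relaxed values are bounded. Enlarging the constant to make the new set convex completes the induction.

**One bound.** Let $y$ denote the original output. Evaluate layer $k$ exactly from any relaxed point at layer $k-1$. For a sufficiently large fixed $C$, the invariant gives $|y-f(\bar x)|\le e$, where $e=C(s-s')$. Hence
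$$e\ge0,\qquad m-e\le y\le M+e.\tag{8}$$
These inequalities are affine in layer $k$, so they survive its convexification. On true trajectories, $e=0$. Thus $y+e$ encodes $f$ with an exact lower bound, and $y-e$ encodes $f$ with an exact upper bound. This proves (a).

**Both bounds.** If $m=M$, use a constant network. Otherwise, take two values $a<b$ in $f(X)$ and an upper bound $\bar e$ on the relaxed values of $e$. Put
$$c=\frac{a+b}2,\qquad K=\frac4{b-a},\qquad\eta=\frac1{1+K\bar e},\qquad\Psi_0(y,e)=c+\frac{y-c}{1+Ke}.$$
Since $K(M-c)\ge2$, the inequalities (8) imply
$$\Psi_0-M\le\frac{e\,(1-K(M-c))}{1+Ke}\le-\eta e.$$
Symmetrically, $\Psi_0\ge m+\eta e$.

Choose a rectangle $I\times[0,\bar e]$ containing all relaxed pairs $(y,e)$. By density, there is a shallow $N$ with $|\partial_eN-\partial_e\Psi_0|\le\eta$ on it. Because $\sigma$ carries the identity,
$$\Psi(y,e)=y+N(y,e)-N(y,0)$$
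is a shallow network. It satisfies $\Psi(y,0)=y$ and $|\Psi-\Psi_0|\le\eta e$ on the rectangle.

Appending $\Psi$ therefore gives an encoding of $f$ with $k+1$ hidden layers. It maps every relaxed pair into $[m,M]$, so by (1) the relaxed output lies in $[m,M]$. Soundness gives the reverse inclusion, which proves (b). ∎
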